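\documentclass[review]{elsarticle}

\usepackage{amsmath,amssymb,amsthm}
\biboptions{authoryear}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\def\d{\,\mathrm{d}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\var}{\operatorname{var}}
\newcommand{\cov}{\operatorname{cov}}

\begin{document}

\begin{frontmatter}

\title{Random shift tests of independence in a fixed observation window}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Two continuous stationary random fields are observed once, in a bounded window that may be sampled densely but not enlarged. We ask which dependence can be detected by tests that hold their level for every independent stationary pair. Up to an arbitrarily thin margin of the window, a given alternative is consistently detectable if and only if arbitrarily small shifts of one field move the joint law to total variation distance arbitrarily close to one. An exactly valid random shift test, with a statistic depending on the alternative, then detects it.

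For ergodic Gaussian pairs with isotropic autocovariances observed in a ball, this happens, again up to the margin, precisely when the joint law is orthogonal to the product of its marginals. For consistency, stationarity is thus worth as much as knowledge of both marginal laws. The same holds in arbitrary windows if one spectral density has a polynomial lower bound. It fails for an explicit anisotropic pair.

When the shifted field has a Mat\'ern-type spectrum and the Gaussian dependence is spread over many canonical components, a shift test asymptotically attains the Neyman--Pearson power for the eroded window, uniformly in the correlation range and the sampling design. One test with no covariance parameters is consistent against all detectable bivariate Mat\'ern alternatives. The consistency results extend to log-Gaussian Cox processes of growing intensity.
\end{abstract}

\begin{keyword}
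Equivalence of Gaussian measures \sep Independence \sep Infill asymptotics \sep Log-Gaussian Cox process \sep Random field \sep Random shift
\MSC[2020] 62G10 \sep 62M30 \sep 60G60 \sep 60G30
\end{keyword}

\end{frontmatter}

\section{Introduction}

Suppose that a single realization of two stationary random fields is available in a bounded window $W$. We may refine the sampling as much as we wish, but the window stays the same. Which kinds of dependence between the fields can be established by a test that assumes only stationarity?

The usual non-parametric tool is to shift one component and compare the observed statistic with its shifted versions, as \citet{LS} proposed for point patterns. Wrapping the data onto a torus can make this test liberal \citep{FP}. \citet{MDGM} compared the torus correction with the minus correction and with a new variance correction, which was later used in regression problems \citep{DM,Wi}. Their experiments locate the difficulty at correlation ranges comparable with the size of $W$. There the torus test rejected twice as often as it should, the minus correction had almost no power, and the variance correction was slightly liberal and lost much of its power. In this regime a sample covariance does not converge to a constant, however dense the sampling. It is therefore unclear whether the trouble lies in the corrections, in the shift principle, or in the problem itself.

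For time series, \citet{Harris} and \citet{YS} proved finite-sample validity of conservative shift tests. Consistency against all ergodic alternatives is impossible \citep{Ryabko,Yao}, and \citet{YZ} obtained it with a shift test when the two series share no non-trivial eigenvalue. That result uses the ergodic theorem and needs a record of growing length.

In a fixed window, the available theory concerns equivalence and orthogonality of Gaussian measures \citep{IR,Stein}. \citet{Bachoc} and \citet{DS} give spectral conditions for the equivalence of multivariate fields. \citet{DS} also determine, apart from a boundary case, when a regression slope between fields with power-law spectra can be consistently estimated. These results separate members of a structured family. They do not give tests whose level is protected against all stationary laws, and we know of no earlier characterization of what such tests can do in a fixed window.

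Theorem~\ref{T1} gives such a characterization for all stationary pairs with continuous paths, up to an arbitrarily thin margin of the window. It also shows that random shifts detect whatever any valid test detects. Our main result, Theorem~\ref{T2}, says that for ergodic Gaussian pairs they detect, up to the same margin, whatever could be detected with both marginal laws known. In a ball the only further assumption is isotropy of the two autocovariances. In other windows we use a non-degeneracy condition on one field. Some assumption of this kind is necessary (Proposition~\ref{P1}).

Theorem~\ref{T3} passes from consistency to efficiency for Mat\'ern-type spectra, provided that no few canonical components dominate the dependence. In these three theorems the statistic is built from the alternative, as in the Neyman--Pearson lemma, while the level never depends on it. Theorem~\ref{T4} gives a single consistent test for all detectable Gaussian pairs with power-law spectra and a cross-spectrum of constant sign.

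Section~2 describes the tests and proves the two characterizations, for random fields and then for Cox processes. Section~3 studies power, and Section~4 contains examples. A discussion follows, and two spectral lemmas are proved in the appendix.

\section{Description of methods}

All fields are real-valued, are defined on $\R^d$ and have continuous paths. A \emph{window} is a non-empty bounded open set, $D\Subset W$ means $\overline D\subset W$, and $B_R$ is the open ball of radius $R$ about the origin. We write $\tau_vx=x(\cdot+v)$. The letter $C$ denotes constants that may change from line to line.

Let $Q$ be the law of a jointly stationary pair $(\Phi,\Psi)$, let $P$ be the product of its marginals, and let $Q^v$ be the law of $(\Phi,\tau_v\Psi)$. A subscript $D$ denotes the induced law on $C(\overline D)^2$. Total variation is normalized as $\|M-M'\|=\sup_A|M(A)-M'(A)|$.

A test in $W$ is a measurable map $\varphi:C(\overline W)^2\to[0,1]$. It is \emph{valid at level $\alpha$} if $\E\varphi\le\alpha$ for every pair of independent stationary fields. Let $\beta_W(\alpha)$ be the supremum of the powers of such tests against $Q$. We call $Q$ \emph{detectable in $W$} if $\beta_W(\alpha)=1$ for every $\alpha\in(0,1)$.

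\subsection{Random shift strategies}

\subsubsection{An exact minus correction}

Choose a window $D$ and $\delta>0$ with $D+[-\delta,\delta]^d\Subset W$. Draw $U_0,\dots,U_N$ independently and uniformly from $[0,\delta]^d$, and put $V_i=U_i-U_0$. For a statistic $T$ define
\[
T_i=T\bigl(\Phi|_D,(\tau_{V_i}\Psi)|_D\bigr),\qquad
p=\frac{\#\{0\le i\le N:T_i\ge T_0\}}{N+1}.
\]
If $\Psi$ is stationary and independent of $\Phi$, then $(\Phi,\tau_{-U_0}\Psi)$ is independent of $(U_0,\dots,U_N)$. Hence $T_0,\dots,T_N$ are exchangeable and $\Pr(p\le\alpha)\le\alpha$. The common offset $U_0$ is the device of \citet{BC}; see also \citet{RBCT}.

We write $h$ for the density of $V_1$, so that $h\le\delta^{-d}$, and we put
\[
\overline Q=\int Q^v\,h(v)\d v .
\]
Countably many statistics $T^{(k)}$, with p-values $p^{(k)}$ and positive weights satisfying $\sum_kw_k\le1$, are combined by rejecting when $p^{(k)}\le\alpha w_k$ for some $k$. This is still valid at level $\alpha$. We call any such procedure a \emph{shift test}.

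\subsubsection{Sampling of the window}

An \emph{infill scheme} is a sequence of data sets, generated from $(\Phi,\Psi)|_W$ by given and possibly random mechanisms, together with continuous reconstructions $\Phi_n,\Psi_n$. We require two properties on each compact subset of $W$.
\begin{enumerate}
\item[(i)] Under the null hypothesis, for large $n$, the reconstructions are restrictions of independent fields, and $\Psi_n$ is stationary under $\R^d$ or under $n^{-1}\mathbb Z^d$.
\item[(ii)] Under $Q$, they converge to $\Phi,\Psi$ uniformly, in probability.
\end{enumerate}
The test is applied to $\Phi_n,\Psi_n$. In the lattice case each $U_i$ is first rounded down to the lattice. By (i) the level is preserved.

Complete observation of $W$ is an infill scheme, and so are pixel grids with multilinear interpolation. So is the design of \citet{MDGM}, in which $\Psi$ is known throughout $W$ and $\Phi$ at finitely many points, when these points become dense and $\Phi$ is reconstructed by local averaging. Taking conditional expectations given the fields shows that no valid test based on an infill scheme has power above $\beta_W(\alpha)$.

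We call a shift test \emph{consistent against $Q$} if its power tends to one as $n,N\to\infty$, at every level and under every infill scheme.

\begin{lemma}\label{L1}
Suppose that for every $\varepsilon>0$ there are $k$ and $c$ such that $T^{(k)}$ is continuous $(Q_D+\overline Q_D)$-almost everywhere and
\[
Q(T^{(k)}\le c)\le\varepsilon,\qquad \overline Q(T^{(k)}\ge c)\le\varepsilon w_k .
\]
Then the shift test is consistent against $Q$.
\end{lemma}

\begin{proof}
By (ii), $T^{(k)}_0$ and $T^{(k)}_1$ converge in distribution to the laws of $T^{(k)}$ under $Q$ and $\overline Q$. If $T_0^{(k)}>c$, then
\[
p^{(k)}\le\frac{1+\#\{i\ge1:T^{(k)}_i\ge c\}}{N+1}.
\]
By the portmanteau theorem, the mean of the right side has upper limit at most $\varepsilon w_k$. By Markov's inequality, the probability of not rejecting has upper limit at most $\varepsilon+\varepsilon/\alpha$.
\end{proof}

\subsubsection{Comparison with arbitrary valid tests}

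\begin{theorem}\label{T1}
Let $Q$ be the law of any jointly stationary pair with continuous paths, and let $D\Subset W$ be windows.
\begin{enumerate}
\item[(a)] If $D\subset[-\ell,\ell]^d$ and $\delta\le\ell$, every test $\varphi$ in $D$ that is valid at level $\alpha$ satisfies
$\int\varphi\d\overline Q_D\le e^2(50\ell/\delta)^d\alpha$.
\item[(b)] If $Q$ is detectable in $D$, then
\begin{equation}\label{star}
\limsup_{v\to0}\|Q^v_D-Q_D\|=1 .
\end{equation}
\item[(c)] If \eqref{star} holds, some shift test in $W$ is consistent against $Q$. In particular, $Q$ is detectable in $W$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Fix continuous functions $x,y$. Let $\chi$ be continuous, equal to one on $[-3\ell,3\ell]^d$ and zero outside $(-4\ell,4\ell)^d$. Let $\Pi,\Pi'$ be independent Poisson processes of intensity $(10\ell)^{-d}$. The fields
\[
\sum_{s\in\Pi}\tau_s(\chi x),\qquad \sum_{u\in\Pi'}\tau_u(\chi y)
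\]
are independent and stationary. Only points in $[-5\ell,5\ell]^d$ affect them on $\overline D$. With probability $e^{-2}$ each process has exactly one point there, and these two points $s,u$ are independent and uniform. If both lie in $[-2\ell,2\ell]^d$, the fields equal $\tau_sx,\tau_uy$ on $\overline D$. Therefore
\[
\alpha\ge e^{-2}(10\ell)^{-2d}\int_{[-\ell,\ell]^d}\int_{[-\ell,\ell]^d}\varphi(\tau_sx,\tau_{s+v}y)\d v\d s .
\]
Integrating over $(x,y)$ with respect to the stationary law $Q$ gives
\[
\int_{[-\ell,\ell]^d}\int\varphi\d Q^v_D\d v\le e^2(50\ell)^d\alpha.
\]
It remains to use $h\le\delta^{-d}$.

(b) Take valid tests whose levels tend to zero and whose powers tend to one. By (a), $Q_D\perp\overline Q_D$. A set that separates these two laws also separates $Q_D$ from $Q_D^v$ for almost every small $v$.

(c) Choose a window $E$ and $\delta>0$ with $D\Subset E$ and $E+[-\delta,\delta]^d\Subset W$. We claim that $Q_E\perp\overline Q_E$. Suppose not. Let $F$ be the density of $Q_E\wedge\overline Q_E$ with respect to $\overline Q_E$, regarded as a function of the entire paths, and put $M=F\cdot\overline Q$. Then $M$ has mass $\eta>0$ and $M_E\le Q_E$.

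Let $M^v$ be the image of $M$ under $(x,y)\mapsto(x,\tau_vy)$. It has density $F(x,\tau_{-v}y)$ with respect to $\overline Q{}^v$, and
\[
\|\overline Q{}^v-\overline Q\|\le\int|h(u-v)-h(u)|\d u\to0\qquad(v\to0).
\]
If $F$ is bounded and continuous, dominated convergence gives $\|M^v-M\|\to0$. The same holds for our $F$ by approximation in $L^1(\overline Q)$, since shifts preserve total variation. For small $v$ we have $\overline D+v\subset E$, so $M_D\le Q_D$ and $M_D^v\le Q_D^v$. Thus
\[
\|Q_D^v-Q_D\|\le1-\eta+\|M^v-M\|,
\]
which contradicts \eqref{star} and proves the claim.

Inner regularity and Urysohn's lemma now give continuous statistics $T^{(k)}$ on $C(\overline E)^2$ with $Q(T^{(k)}\ne1)\le4^{-k}$ and $\overline Q(T^{(k)}\ne0)\le4^{-k}$. Apply Lemma~\ref{L1} in $E$, with $w_k=2^{-k}$ and $c=1/2$.
\end{proof}

\begin{remark}
The argument in (c) parallels the characterization of absolutely continuous measures by continuity under translation \citep{Plessner}. It is needed because a law can be orthogonal to almost every member of a family without being orthogonal to their mixture.
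\end{remark}

\subsection{Random field case}\label{sec:RF}

Let $(\Phi,\Psi)$ now be centred and jointly Gaussian. Write $H_\Phi(D)$ and $H_\Psi(D)$ for the closed linear spans of the values of the fields on $D$. We say that $\Psi$ is \emph{determined by $D$} if $H_\Psi(D)=H_\Psi(\R^d)$. Let $\Gamma_D:H_\Psi(D)\to H_\Phi(D)$ be the orthogonal projection.

We use two classical facts. By the Feldman--H\'ajek theorem, $Q_D$ and $P_D$ are equivalent if $\Gamma_D$ is Hilbert--Schmidt with $\|\Gamma_D\|<1$, and are orthogonal otherwise \citep{IR,Bogachev}. A stationary Gaussian pair is ergodic if and only if its two marginal spectral measures have no atoms; this is the vector form of the theorem of \citet{Maruyama}.

\begin{theorem}\label{T2}
Let $Q$ be centred, stationary, ergodic and Gaussian, with continuous paths. Assume one of the following.
\begin{enumerate}
\item[(A)] The window $W$ is a ball and both autocovariance functions are isotropic.
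\item[(B)] One of the fields is isotropic and is not determined by any window.
\item[(C)] One of the spectral measures dominates $c(1+|\xi|)^{-a}\d\xi$ for some $a,c>0$.
\end{enumerate}
If $Q_D\perp P_D$ for some window $D\Subset W$, then some shift test in $W$ is consistent against $Q$. If $Q_W$ is not orthogonal to $P_W$, then $\beta_W(\alpha)<1$ for every $\alpha<1$, and this remains true when the level is required only under $P$.
\end{theorem}

The cross-covariance is unrestricted. For $d=1$ isotropy is automatic, so (A) covers every continuous ergodic Gaussian pair on an interval.

We first introduce the tools. Let $\mu$ be the spectral measure of $\Psi$. The map $\Psi(t)\mapsto e^{it\cdot\xi}$ identifies the complexification of $H_\Psi(D)$ with a subspace of $L^2(\mu)$. For an orthonormal basis $(e_k)$ of this subspace put
\[
m_D(\mathrm d\xi)=\sum_k|e_k(\xi)|^2\,\mu(\mathrm d\xi).
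\]
This measure does not depend on the basis. It counts the degrees of freedom that $\Psi|_D$ has in each frequency band. For $Y\in H_\Psi(D)$, let $Y(v)$ be the same linear functional evaluated at $\tau_v\Psi$. In $L^2(\mu)$ this is multiplication by $e^{iv\cdot\xi}$. Hence, for orthonormal $Y_k\in H_\Psi(D)$ and an integrable function $u$ with $\widehat u(\xi)=\int e^{iv\cdot\xi}u(v)\d v$,
\begin{equation}\label{smooth}
\sum_k\Bigl\|\int u(v)Y_k(v)\d v\Bigr\|_2^2\le\int|\widehat u|^2\d m_D .
\end{equation}

Take closed subspaces of $H_\Phi(D)$ and $H_\Psi(D)$, at least one of finite dimension. Let $\rho_k>0$ be their canonical correlations and $(X_k,Y_k)$ their canonical pairs. Thus $(X_k)$ and $(Y_k)$ are orthonormal systems with $\E X_jY_k=\rho_k\mathbb I(j=k)$. Put
\begin{equation}\label{score}
T(v)=\sum_k\rho_kX_kY_k(v),\qquad I=\sum_k\rho_k^2,
\end{equation}
and
\[
g(v)=\E T(v),\qquad \gamma(v)=\sum_k\rho_k^2\,\E Y_kY_k(v).
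\]
Then $g(0)=\gamma(0)=I$. The matrix $c(v)=(\E X_jY_k(v))_{j,k}$ has operator norm at most one. Wick's formula and the Cauchy--Schwarz inequality give
\begin{equation}\label{wick}
\bigl|\cov(T(u),T(v))-\gamma(u-v)\bigr|
=\Bigl|\sum_{j,k}\rho_j\rho_kc_{jk}(v)c_{kj}(u)\Bigr|
\le\|c(u)\|\,\|c(v)\|\,I .
\end{equation}
In particular $\var T(v)\le2I$.

\begin{proof}[Proof of Theorem~\ref{T2}]
If $Q_W$ is not orthogonal to $P_W$, then $P_W\ll Q_W$. Tests that accept with probability at least $1-\alpha$ under $P$ therefore accept with probability bounded away from zero under $Q$. This proves the last assertion.

Now let $Q_D\perp P_D$ with $D\Subset W$. By Theorem~\ref{T1}(c), it suffices to verify \eqref{star} in some window compactly contained in $W$. Under (B) or (C), Lemma~\ref{LA2} or Lemma~\ref{LA1}(a) shows that $m_D(B_R)$ grows at most polynomially in $R$ for one of the fields. Under (A), take a ball $E$ with $D\Subset E\Subset W$. Lemma~\ref{LA2} gives the same conclusion unless both fields are determined by $E$. So there are two cases.

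\emph{Case 1: $m_D$ has polynomial growth for one field.} Suppose that \eqref{star} fails, so that $\|Q_D^v-Q_D\|\le1-\eta$ for $|v|\le r$, where $\eta,r>0$. Form \eqref{score} from the values of both fields on a finite set $S\subset D$. The laws of $T(0)$ and $T(v)$ have a common part of mass at least $\eta$. Integrating
\[
(I-g(v))^2\le2(t-I)^2+2(t-g(v))^2
\]
in $t$ over that part gives $\eta(I-g(v))^2\le8I$ for $|v|\le r$.

Let $u$ be a smooth probability density supported in $B_r$. If the polynomial growth holds for $\Psi$, then \eqref{smooth} yields
\[
I-\sqrt{8I/\eta}\le\int g(v)u(v)\d v\le\sqrt I\,\Bigl(\int|\widehat u|^2\d m_D\Bigr)^{1/2}.
\]
If it holds for $\Phi$, the same bound follows from $\E X_kY_k(v)=\E X_k(-v)Y_k$. The last integral is finite because $\widehat u$ decreases rapidly. Thus $I$ is bounded uniformly in $S$. Letting $S$ increase to a dense subset of $D$ shows that $\Gamma_D$ is Hilbert--Schmidt.

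Since $Q_D\perp P_D$, we must have $\|\Gamma_D\|=1$, and the norm is attained by compactness. So there are linear functionals $X$ of $\Phi|_D$ and $Y$ of $\Psi|_D$, of unit variance, with $Q(X=Y)=1$. Then $Q^v(X=Y)\ge\eta$ for $|v|\le r$. The centred Gaussian variable $Y-Y(v)$ therefore has an atom, so it vanishes almost surely. The spectral image $e$ of $Y$ satisfies $(e^{iv\cdot\xi}-1)e(\xi)=0$ for all $|v|\le r$, and is thus carried by $\{0\}$. This is impossible because $\mu$ has no atoms.

\emph{Case 2: both fields are determined by $E$.} Each field is then almost surely a measurable function of its restriction to $E$. The same functions work under every $Q^v$, since these laws have the same marginals. Hence $Q^v\perp Q$ implies $Q_E^v\perp Q_E$. All the $Q^v$ are ergodic, and distinct ergodic laws are orthogonal. If \eqref{star} fails for $E$, it follows that $Q^v=Q$ for all small $v$. The cross-covariance is then constant, and the constant is zero because there are no spectral atoms. So $Q=P$, a contradiction.
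\end{proof}

\begin{remark}
For isotropic autocovariances put $R_*=\inf\{R:Q_{B_R}\perp P_{B_R}\}\in[0,\infty]$. In a ball of radius below $R_*$, not even the likelihood ratio test with known marginals is consistent. Above $R_*$, a test valid for all stationary marginals is consistent.
\end{remark}

\begin{remark}\label{nouniv}
The statistic in Theorem~\ref{T2} must depend on $Q$. Indeed, if $Q$ satisfies the orthogonality condition, so does $Q^v$ for all small $v$. By Theorem~\ref{T1}(a), the average power of a valid test against these laws is $O(\alpha)$.
\end{remark}

\subsection{Point process case}\label{sec:PP}

Given $(\Phi,\Psi)$, let the data be two independent Poisson processes in $W$ with intensities $ne^{\Phi}$ and $ne^{\Psi}$. For Gaussian fields this is a bivariate log-Gaussian Cox process. Let $k_n$ be a Lipschitz, compactly supported probability kernel rescaled to bandwidth $1/\log n$. Reconstruct each field from its point pattern $\{y_i\}$ by
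\[
t\mapsto\log\Bigl(\frac1n+\frac1n\sum_ik_n(t-y_i)\Bigr).
\]
This operation is local and commutes with translations. Hence property (i), and with it the level, holds for any two independent stationary point processes, whether Cox or not.

For (ii), condition on the fields and fix a compact subset of $W$. The mean of the kernel estimate converges uniformly, its variance is $O((\log n)^d/n)$, and its Lipschitz constant is $O_P((\log n)^{d+1})$. Chebyshev's inequality on a grid of mesh $(\log n)^{-d-2}$ gives uniform convergence in probability. So this is an infill scheme, and Theorems~\ref{T1}, \ref{T2} and~\ref{T4} apply to the independent superposition hypothesis as $n\to\infty$.

\section{Power of the tests}

\subsection{A specified alternative}

Suppose that $\Phi$ is observed on a finite set $S\subset D$ and $\Psi$ throughout $W$. Let $\rho_k$, $I$ and $T=T(0)$ be given by \eqref{score} for $\Phi|_S$ and $\Psi|_D$. Let $\rho_*$ be the largest canonical correlation between $\Phi|_S$ and $\Psi|_W$. The ratio $I/\rho_*^2$ acts as an effective number of dependent pairs.

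We assume that $\Psi$ has a positive spectral density $f$ with
\begin{equation}\label{reg}
f(\xi)\le A\max\bigl(1,|\eta|/|\xi|\bigr)^af(\eta)\qquad\text{for all }\xi,\eta\ne0 .
\end{equation}
This condition is invariant under changes of scale. Every Mat\'ern density with smoothness at most $\nu$ satisfies it with $A=1$ and $a=2\nu+d$, whatever its range. Below, $\mathcal N$ is the standard normal distribution function and $\mathcal N(z_\alpha)=1-\alpha$.

\begin{theorem}\label{T3}
Fix $d$, $A$, $a>0$ and $\alpha\in(0,1)$. Consider any sequence of centred stationary Gaussian laws satisfying \eqref{reg}, designs $S$, windows $D\subset[-\ell,\ell]^d$ and margins $\delta\le\ell$, with $D+[-\delta,\delta]^d\Subset W$ and $I>0$. Suppose that $N\to\infty$ and
\[
\varepsilon:=\Bigl(\frac\ell\delta\Bigr)^d\,\frac{\rho_*^2}{I}\to0 .
\]
Then the shift test with statistic $T$ has power $\mathcal N(\sqrt I-z_\alpha)+o(1)$. So does the most powerful level-$\alpha$ test of $P$ against $Q$ based on $(\Phi|_S,\Psi|_D)$.
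\end{theorem}

\begin{proof}
Rescale space so that $\ell=1$. By Lemma~\ref{LA1}(b) and Plancherel's theorem, every bounded real function $u$ satisfies
\[
\int|\widehat{uh}|^2\d m_D\le C\sup|\widehat{uh}|^2+C\int u^2h^2\le C\delta^{-d}\int u^2h .
\]
The variables $\int g(v)h(v)Y_k(v)\d v$ belong to $H_\Psi(W)$. Hence \eqref{smooth} gives
\[
\int g^2h\le\rho_*\sqrt I\,\Bigl(C\delta^{-d}\int g^2h\Bigr)^{1/2}.
\]
The same inequality holds for $\gamma$, because $\sum_k\rho_k^4\le\rho_*^2I$. Since $V_1$ and $V_1-V_2$ both have density $h$, we obtain
\begin{equation}\label{decor}
\E g(V_1)^2+\E\gamma(V_1-V_2)^2\le C\varepsilon I^2 .
\end{equation}
By passing to subsequences, we may assume that $\sqrt I\to s\in[0,\infty]$.

Let $s=\infty$. By \eqref{wick} and \eqref{decor}, $T_0/I\to1$ and $T_1/I\to0$ in probability. The proportion of shifts with $T_i\ge I/2$ tends to zero in mean, so $p\to0$ in probability. Under $P$ the statistic has mean zero and variance $I$, so the optimal power also tends to one.

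Let $s<\infty$. Then $\rho_*^2\le\varepsilon I\to0$, and $\|c(v)\|\le\rho_*$ for $v\in[-\delta,\delta]^d$. By \eqref{wick} and \eqref{decor}, the conditional mean of $(T_1,T_2)/\sqrt I$ given the shifts tends to zero, and the conditional covariance matrix tends to the identity, both in probability. Given the shifts, a fixed linear combination of the two coordinates has the form $\sum_i\lambda_iZ_i^2$, with independent standard normal $Z_i$ and
\[
\max_i|\lambda_i|\le C\rho_*/\sqrt I\to0.
\]
This bound holds because $(X_k)$ and $(Y_k(v))$ are orthonormal systems. By Lyapunov's theorem, $(T_1,T_2)/\sqrt I$ converges to two independent standard normal variables. In the same way, $T_0/\sqrt I$ converges to a normal variable with mean $s$ and variance one.

Following \citet{Hoeffding}, we conclude that the empirical distribution function of $T_1/\sqrt I,\dots,T_N/\sqrt I$ has at each point a mean tending to $\mathcal N$ and a variance tending to zero. By monotonicity it converges uniformly in probability. Thus $p=1-\mathcal N(T_0/\sqrt I)+o_P(1)$, and the power tends to $\mathcal N(s-z_\alpha)$.

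Finally, the log-likelihood ratio for $(\Phi|_S,\Psi|_D)$ is
\[
\sum_k\Bigl(-\frac12\log(1-\rho_k^2)+\frac{2\rho_kX_kY_k-\rho_k^2(X_k^2+Y_k^2)}{2(1-\rho_k^2)}\Bigr).
\]
Under $P$ it differs from $T-I/2$ by a term whose mean and variance are $O(\sum_k\rho_k^4)=o(1)$. It is therefore asymptotically normal with mean $-s^2/2$ and variance $s^2$. By Le Cam's third lemma, the Neyman--Pearson power also tends to $\mathcal N(s-z_\alpha)$.
\end{proof}

\subsection{Unknown covariance structure}

By Remark~\ref{nouniv}, no test adapts to all detectable alternatives. For power-law spectra, adaptation is possible.

Fix $D$ and $\delta$ as in Section~2, a ball $B\Subset D$, and a smooth even probability density $\zeta$ supported in a ball $B_r$ with $B+B_r\Subset D$. For $m\ge1$ let $\psi=\Delta^m\zeta$, where $\Delta$ is the Laplacian, and let $\psi_j=2^{jd}\psi(2^j\cdot)$. The empirical correlation at scale $2^{-j}$ is
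\[
\widehat r_j(x,y)=\frac{\langle x*\psi_j,\,y*\psi_j\rangle_{L^2(B)}}{\|x*\psi_j\|_{L^2(B)}\,\|y*\psi_j\|_{L^2(B)}},
\]
with $0/0=0$. The \emph{multiscale shift test} uses, for all $m,i\ge1$,
\[
T^{(m,i)}=\Bigl|\sum_{2^i<j\le2^{i+1}}2^{jd/2}\,\widehat r_j\Bigr|,\qquad
w_{m,i}=\frac1{m(m+1)\,i(i+1)} .
\]
Iterated Laplacians are also the basis of the estimators of \citet{DS}. Summing over many scales allows us to reach the boundary case.

\begin{theorem}\label{T4}
Let $Q$ be centred, stationary and Gaussian, with a real cross-spectral density of constant sign. Suppose that, uniformly in $\xi$,
\[
f_\Phi\asymp(1+|\xi|)^{-a_1},\qquad f_\Psi\asymp(1+|\xi|)^{-a_2},\qquad
|f_{\Phi\Psi}|\asymp(1+|\xi|)^{-(a_1+a_2)/2-\theta},
\]
where $a_1,a_2>d$ and $\theta\ge0$. Let $W$ be any window. If $\theta\le d/2$, the multiscale shift test is consistent against $Q$. If $\theta>d/2$, then $Q_W$ and $P_W$ are equivalent, so no valid test is consistent.
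\end{theorem}

The second assertion is of the same type as the equivalence criteria of \citet{Bachoc} and \citet{DS}. We include its short proof.

\begin{proof}
Let $\theta>d/2$, and let $\kappa=|f_{\Phi\Psi}|/\sqrt{f_\Phi f_\Psi}$ be the coherence. If $Y\in H_\Psi(W)$ has spectral image $e$, its projection on $H_\Phi(\R^d)$ has squared norm $\int\kappa^2|e|^2\d\mu$. Hence $\|\Gamma_W\|_{\mathrm{HS}}^2\le\int\kappa^2\d m_W$. This is finite by Lemma~\ref{LA1}(b), after rescaling, since $f_\Psi$ satisfies \eqref{reg}. If $\|\Gamma_W\|=1$, some non-zero $e$ vanishes outside the bounded set $\{\kappa=1\}$. That is impossible, because $e$ is entire by Lemma~\ref{LA1}(a).

Now let $\theta\le d/2$, and fix $m$ with $4m\ge a_1+a_2+d+2$. Put
\[
\Phi^j=2^{j(a_1-d)/2}\,\Phi*\psi_j,\qquad \Psi^j=2^{j(a_2-d)/2}\,\Psi*\psi_j .
\]
Their variances are bounded above and away from zero. Their spectral densities are at most $C2^{-jd}q(2^{-j}\xi)^2$, where $q(\xi)=\min(|\xi|,|\xi|^{-d-1})$. By Plancherel's theorem, the cross-covariance function of either field at scale $j$ with either field at scale $k\ge j$ has squared $L^2(\R^d)$ norm at most
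\[
C2^{-(j+k)d}\int q(2^{-j}\xi)^2\,|2^{-k}\xi|^2\d\xi\le C2^{-kd}2^{-2(k-j)} .
\]
Define
\[
R_j(v)=\frac{2^{jd/2}}{|B|}\int_B\Phi^j(t)\Psi^j(t+v)\d t.
\]
Wick's formula and the Cauchy--Schwarz inequality give, uniformly in $v$,
\begin{equation}\label{scales}
|\cov(R_j(v),R_k(v))|\le C2^{-|j-k|},\qquad
\var\int_B(\Phi^j)^2+\var\int_B(\tau_v\Psi^j)^2\le C2^{-jd}.
\end{equation}
The cross-spectral density of $\Phi^j$ and $\Psi^j$ has constant sign, has integral of exact order $2^{-j\theta}$, and is bounded in modulus by $C2^{-j\theta-jd}q(2^{-j}\xi)^2$. So the numbers $\E R_j(0)$ have a common sign, and
\[
|\E R_j(v)|\le|\E R_j(0)|\asymp2^{j(d/2-\theta)},\qquad \int(\E R_j(v))^2\d v\le C2^{-2j\theta}.
\]

Let $J=2^i$, and let all sums run over $J<j\le2J$. Put $M=\sum2^{j(d/2-\theta)}$, so that $M\ge J$. Let $\sigma_j$ be the product of the standard deviations of $\Phi^j$ and $\Psi^j$, and put $L(v)=\sum R_j(v)/\sigma_j$. For some $c>0$,
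\[
|\E L(0)|\ge4cM,\qquad \var L(v)\le CJ,\qquad \int(\E L(v))^2h(v)\d v\le C2^{-Jd}M^2 .
\]
By Chebyshev's inequality, the events $|L(0)|\le3cM$ and $|L(V_1)|\ge cM$ have probability $O(1/J)$.

It remains to account for the empirical normalization. Fix $v$. By \eqref{scales}, outside an event of probability $O(J^22^{-Jd})$, all the squared norms in the denominators have relative error at most $1/J$. In that case
\[
\bigl|T^{(m,i)}(\Phi,\tau_v\Psi)-|L(v)|\bigr|\le\frac CJ\sum|R_j(v)| .
\]
The right side has mean $O(M/J)$, so it reaches $cM$ with probability $O(1/J)$. Altogether,
\[
Q(T^{(m,i)}\le2cM)+\overline Q(T^{(m,i)}\ge2cM)=O(2^{-i})=o(w_{m,i})\qquad(i\to\infty).
\]
The denominators are almost surely non-zero, so the statistic is almost everywhere continuous. Lemma~\ref{L1} completes the proof.
\end{proof}

\section{Examples}

\subsection{Standard models}

\citet{MDGM} simulate $\Phi=Z_1$ and $\Psi=Z_1+\sigma Z_2$ in the unit square, where $Z_1,Z_2$ are independent Gaussian fields with covariance $e^{-|t|/s}$. With 100 sampling points and $\sigma=4$, the power of their recommended test falls from $0.711$ at $s=0.001$ to $0.236$ at $s=0.5$.

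In this model $\E(\Phi(t)\mid\Psi)=\rho^2\Psi(t)$, where $\rho^2=1/(1+\sigma^2)$. For $n$ points in $D$ there are therefore $n$ canonical correlations, all equal to $\rho_*=\rho$. So $I/\rho_*^2=n$ for every $s$ and every design. The statistic $T$ is proportional to $\Phi(S)^\top\Sigma^{-1}\Psi(S)$, where $\Sigma$ is the correlation matrix of the sampling points.

For $n$ uniform points in the square take $\delta=n^{-1/4}$, so that erosion discards a vanishing fraction of them. By Theorem~\ref{T3}, the exact one-sided test has power $\mathcal N(\rho\sqrt n-z_\alpha)+o(1)$, uniformly in $s$ and $\sigma$. This is the power available from $n$ independent pairs. Asymptotically, and with $\Sigma$ used in the statistic, the loss at long ranges can thus be avoided entirely.

In the bivariate Mat\'ern model of \citet{GKS}, with non-zero colocated correlation, we have $\theta=2\nu_{12}-\nu_1-\nu_2$. By Theorem~\ref{T4}, in every window and for all range parameters, the dependence is detectable if and only if
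\[
\nu_{12}\le\frac{\nu_1+\nu_2}2+\frac d4 ,
\]
and the multiscale shift test then detects it. By Section~\ref{sec:PP}, the same criterion holds for the corresponding log-Gaussian Cox processes as their intensity grows.

\subsection{An anisotropic counterexample}

Assumptions (A)--(C) cannot simply be removed from Theorem~\ref{T2}.

\begin{proposition}\label{P1}
There is a continuous stationary ergodic Gaussian pair on $\R^2$ such that, in every window $D$, we have $Q_D\perp P_D$ but $\beta_D(\alpha)\to0$ as $\alpha\to0$.
\end{proposition}

\begin{proof}
Take pairwise non-parallel unit vectors $\omega_0,\omega_1,\dots$, and unit vectors $u_k\perp\omega_k$. Let $Z_k,Z_k',G_k$ be independent centred stationary Gaussian processes on $\R$. The first two have covariance $e^{-|s|}$ and the third has covariance $e^{-s^2}$. Put $L_0=0$ and $L_k(s)=M_k\epsilon_k^{-k}G_k(\epsilon_ks)$ for $k\ge1$. Define
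\[
\Lambda(t)=\sum_ka_kL_k(\omega_k\cdot t),\qquad \Xi(t)=\sum_ka_kZ_k'(\omega_k\cdot t),
\]
\[
\Phi(t)=\Lambda(t)+\sum_ka_kZ_k(\omega_k\cdot t),\qquad \Psi=\Lambda+\Xi .
\]
By Taylor's formula, $L_k(s)$ is the sum of a polynomial of degree below $k$, the term $M_kG_k^{(k)}(0)s^k/k!$, and a remainder $E_k(s)$. Hence
\begin{equation}\label{increment}
L_k(\omega_k\cdot(t+v))-L_k(\omega_k\cdot t)
=\pi_{k,v}(t)+E_k(\omega_k\cdot(t+v))-E_k(\omega_k\cdot t),
\end{equation}
where $\pi_{k,v}$ is a random polynomial of degree below $k$.

\emph{Choice of constants.} Start with $a_0=1$. The operator $\nabla_k=\prod_{l<k}(\tau_{u_l/k^2}-1)$ annihilates polynomials of degree below $k$ and all functions of $\omega_l\cdot t$ with $l<k$. It maps $(\omega_k\cdot t)^k/k!$ to a constant $b_k\ne0$. Choose $M_k$ so that $M_kb_kG_k^{(k)}(0)$ has standard deviation $k2^k$. Then choose $\epsilon_k>0$ so small that $\E\|E_k\|^2_{C^1[-2k,2k]}\le4^{-k}$.

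The Cameron--Martin norm of a function $F$ for $Z_l'$ on $[-r,r]$ is at most $C_r\|F\|_{C^1[-r,r]}$. Every polynomial of degree below $k$ on $\R^2$ is a sum of polynomials in the single variables $\omega_l\cdot t$, $l<k$. So $\pi_{k,v}$ has a finite Cameron--Martin norm $\|\pi_{k,v}\|_{(k)}$ for the field $\sum_{l<k}a_lZ_l'(\omega_l\cdot t)$ on $B_k$. Choose $a_k\in(0,a_{k-1}]$ so small that
\[
a_k\sup_{|v|\le k}\E\|\pi_{k,v}\|_{(k)}\le2^{-k},\qquad
a_k\Bigl\|\sup_{|s|\le k}\bigl(|Z_k(s)|+|L_k(s)|\bigr)\Bigr\|_2\le2^{-k}a_{k-1}.
\]
The series then converge locally uniformly, almost surely. The spectral measures have no atoms, so the pair is ergodic.

\emph{Orthogonality.} The variables $a_k^{-1}\nabla_k\Phi(0)$ and $a_k^{-1}\nabla_k\Psi(0)$ both differ from $M_kb_kG_k^{(k)}(0)$ by at most $3\cdot2^k$ in $L^2$. Their correlation therefore tends to one. They involve only points within distance $1/k$ of the origin. By stationarity, $\|\Gamma_D\|=1$ and $Q_D\perp P_D$ in every window.

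\emph{Equivalence under shifts.} Fix $D\subset B_r$ and $v$. By \eqref{increment}, for $k\ge\max(r,|v|)$ the $k$-th term of $\tau_v\Lambda-\Lambda$ has expected Cameron--Martin norm at most $(1+2C_r)2^{-k}$ for $\Xi|_D$. Each earlier term is a smooth function of $\omega_k\cdot t$ and has finite norm. Thus $\tau_v\Lambda-\Lambda$ lies almost surely in the Cameron--Martin space of $\Xi|_D$.

Condition on all the $Z_k$ and $G_k$, which fixes $\Phi$ and $\Lambda$. Since $\Xi$ is stationary, the Cameron--Martin theorem makes the conditional laws of $\Psi|_D$ and $(\tau_v\Psi)|_D$ equivalent. Hence $Q_D^v$ is equivalent to $Q_D$ for every $v$, and $Q_D\ll\overline Q_D$. Theorem~\ref{T1}(a) now gives $\beta_D(\alpha)\to0$.
\end{proof}

\section{Discussion}

A fixed window offers no distant replicates of a field, but small shifts can replace them. Theorem~\ref{T1} shows that, up to a margin, sensitivity to small shifts is the only source of consistency for a test valid under all stationary laws. For the Gaussian pairs of Theorem~\ref{T2}, this source yields everything that knowledge of the marginals would. Under the conditions of Theorem~\ref{T3}, it yields the same asymptotic power as well.

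For practice, the results suggest using a working covariance model to build the statistic, and shifts with a common random offset to calibrate it. A wrong model fixed in advance can cost power but cannot inflate the level. We report no simulations. The multiscale test in particular was designed for consistency and will need tuning at moderate resolution.

Several questions remain. Theorem~\ref{T2} does not decide the case where orthogonality holds in $W$ but in no compactly contained window. Theorem~\ref{T3} compares the tests on the eroded window and does not cover estimated covariance parameters. For non-Gaussian fields, Theorem~\ref{T1} reduces the problem to criterion \eqref{star}, which still has to be checked model by model.

\appendix
\section{Degrees of freedom of a field in a window}

Let $H(D)\subset L^2(\mu)$ be the closure of the exponential sums $F(\xi)=\sum_jc_je^{it_j\cdot\xi}$ with $t_j\in D$. Norms without a subscript are taken in $L^2(\mu)$.

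\begin{lemma}\label{LA1}
(a) If $\mu(\mathrm d\xi)\ge c(1+|\xi|)^{-a}\d\xi$, the elements of $H(D)$ are entire functions and $m_D(B_R)\le C(1+R)^a$.

(b) If $\mu$ has a density satisfying \eqref{reg} and $D\subset[-1,1]^d$, then $m_D(B_1)\le C$ and $m_D(\mathrm d\xi)\le C\d\xi$ outside $B_1$. Here $C$ depends only on $d$, $A$ and $a$.
\end{lemma}

\begin{proof}
Let $K$ be such that $t\mapsto\int K(\xi)e^{-it\cdot\xi}\d\xi$ is smooth, compactly supported and equal to one on a cube containing $D$. In (b) we take the cube $[-1,1]^d$. Every exponential sum satisfies $F=F*K$. If $\mu\ge f\d\xi$, then for every multi-index $\beta$ and $z\in\mathbb C^d$,
\begin{equation}\label{repro}
|\partial^\beta F(z)|^2\le\|F\|^2\int\frac{|\partial^\beta K(z-\eta)|^2}{f(\eta)}\d\eta .
\end{equation}
When $1/f$ grows at most polynomially, the integral is locally bounded in $z$. So $H(D)$ consists of entire functions satisfying \eqref{repro}. The sum $\sum_k|e_k(\xi)|^2$ is the squared norm of evaluation at $\xi$, and is bounded by the integral in \eqref{repro} with $\beta=0$. In (a) this is $O((1+|\xi|)^a)$, and $\mu$ is finite. This proves (a).

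In (b), multiplying $f$ by a constant does not change $m_D$, so we may assume that $f=1$ at some unit vector. Then $1/f(\eta)\le A(1+|\eta|)^a$, and $f(\xi)\le A|\xi|^{-a}$ on $B_1$. For $|\xi|\ge1$ we have $f(\xi)/f(\eta)\le A(1+|\xi-\eta|)^a$, so \eqref{repro} gives $f(\xi)\sum_k|e_k(\xi)|^2\le C$.

For the unit ball let $b=\lceil a/2\rceil$. Let $H_0\subset H(D)$ consist of the functions whose derivatives of order below $b$ vanish at the origin. By \eqref{repro} and Taylor's formula, $|F(\xi)|^2\le C|\xi|^{2b}\|F\|^2$ for $F\in H_0$ and $\xi\in B_1$. An orthonormal basis of $H_0$ therefore contributes at most $C\int_{B_1}|\xi|^{2b-a}\d\xi$ to $m_D(B_1)$. The orthogonal complement has dimension at most $b^d$ and contributes at most $b^d$.
\end{proof}

The next lemma needs no lower bound on $\mu$. Its first step is the turning bands reduction of \citet{Matheron}. Its second is the classical argument behind Krein's alternative \citep{DymMcKean,Koosis}, in a crude form that suffices here.

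\begin{lemma}\label{LA2}
Let $\mu$ be isotropic and suppose that $H(B_r)\ne L^2(\mu)$. Then for every window $D\Subset B_r$ there is $C$ such that $m_D(B_R)\le CR^{3d}$ for all $R\ge1$.
\end{lemma}

\begin{proof}
Choose $b<r$ with $D\subset B_b$. Write $\mu$ as the image of $\nu\otimes\sigma$ under $(x,\omega)\mapsto x\omega$, where $\nu$ is a finite symmetric measure on $\R$ and $\sigma$ is the uniform distribution on the unit sphere.

\emph{Step 1: reduction to the line.} There is a non-zero $g\in L^2(\mu)$ such that $u(t)=\int e^{it\cdot\xi}g(\xi)\,\mu(\mathrm d\xi)$ vanishes on $B_r$. For $|y|<r-b$ put
\[
g_y(x)=\int e^{ix\,y\cdot\omega}g(x\omega)\,\sigma(\mathrm d\omega).
\]
This is an even function in $L^2(\nu)$. It is non-zero for some $y$. Otherwise, for $\nu$-almost every $x$, the Fourier transform of $g(x\omega)\sigma(\mathrm d\omega)$ would vanish on a ball, hence everywhere, and $g$ would be zero. (At $x=0$ we simply have $g_y(0)=g(0)$.)

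For such a $y$ let $q(s)=\int e^{isx}g_y(x)\,\nu(\mathrm dx)$, which is even and continuous. Fubini's theorem gives
\[
\int q(t\omega_1)\,\sigma(\mathrm d\omega)=\int u(y+t\omega)\,\sigma(\mathrm d\omega)=0,\qquad0\le t\le b,
\]
where $\omega_1$ is the first coordinate of $\omega$. For $d=1$ this says that $q=0$ on $[-b,b]$. For $d\ge2$ it says that $\int_0^tq(s)(t^2-s^2)^{(d-3)/2}\d s=0$ for $t\le b$, and uniqueness for Abel's equation gives the same conclusion. Taking the real or imaginary part of $g_y$, we obtain a real function $g_*$ of unit norm in $L^2(\nu)$ that is orthogonal to $e^{isx}$ for all $|s|\le b$.

\emph{Step 2: a pointwise bound.} Let $F$ be a linear combination of the functions $e^{isx}$, $|s|\le b$, with $\|F\|_{L^2(\nu)}\le1$. For non-real $z$,
\[
\frac{e^{isx}-e^{isz}}{x-z}=i\int_0^se^{itx}e^{i(s-t)z}\d t .
\]
So $(F(x)-F(z))/(x-z)$ is orthogonal to $g_*$. That is,
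\[
F(z)G(z)=\int\frac{F(x)g_*(x)}{x-z}\,\nu(\mathrm dx),\qquad\text{where }
G(z)=\int\frac{g_*(x)}{x-z}\,\nu(\mathrm dx).
\]
Since $g_*$ is real and non-zero, $|G(\bar z)|=|G(z)|$, and by Stieltjes inversion $G$ does not vanish identically in the upper half-plane. It is bounded and analytic for $\operatorname{Im}z\ge1$. Hence $\lambda(t)=\log^+(1/|G(t+i)|)$ satisfies $\int\lambda(t)(1+t^2)^{-1}\d t<\infty$. The identity above gives $\log|F(t\pm i)|\le\lambda(t)$.

The function $e^{ib(z+i)}F(z)$ is bounded for $\operatorname{Im}z\ge-1$. For $z=z_1+iz_2$ with $z_2\ge0$, the Poisson inequality yields
\[
\log|F(z)|\le b(z_2+1)+\frac1\pi\int\frac{(z_2+1)\lambda(t)}{(z_1-t)^2+(z_2+1)^2}\d t\le C(1+|z|)^3,
\]
where we used $1+t^2\le2(1+z_1^2)(1+(z_1-t)^2)$. The case $z_2\le0$ is symmetric. By homogeneity, every linear combination $F$ of these exponentials satisfies
\begin{equation}\label{majorant}
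|F(z)|\le e^{C(1+|z|)^3}\|F\|_{L^2(\nu)},\qquad z\in\mathbb C .
\end{equation}

\emph{Step 3: counting dimensions.} Let $F\in H(D)$ be an exponential sum, and let $F_k$ be its Taylor polynomial of degree $k-1$ at the origin. Apply \eqref{majorant} to $z\mapsto F(z\omega)$, and use Cauchy's estimates on $|z|=2R$. This gives
\[
\sup_{|x|\le R}|F(x\omega)-F_k(x\omega)|\le2^{1-k}e^{CR^3}\|F(\cdot\,\omega)\|_{L^2(\nu)} .
\]
Squaring and integrating with respect to $\nu\otimes\sigma$, we obtain
\[
\|(F-F_k)\mathbb I_{B_R}\|\le C2^{-k}e^{CR^3}\|F\| .
\]
So the contraction $F\mapsto F\mathbb I_{B_R}$ on $H(D)$ lies within $C2^{-k}e^{CR^3}$ of an operator of rank at most $k^d$. There is therefore an integer $k_0=O(R^3)$ such that its singular values satisfy $s_n\le2^{-(k-k_0)}$ whenever $k\ge k_0$ and $n>k^d$. Consequently
\[
m_D(B_R)=\sum_ns_n^2\le k_0^d+\sum_{k\ge k_0}(k+1)^d\,4^{-(k-k_0)}=O(R^{3d}).\qedhere
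\]
\end{proof}

\end{document}
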